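# Sharp thresholds for location- and scale-free selection between distribution tail models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two ordered classes of distribution tails can be told apart by a location- and scale-free function of the $k+1$ largest of $n$ observations. Rodionov stated that every intermediate sequence $k$ suffices. We give a counterexample and replace the statement by an explicit sharp threshold, which does not require the von Mises condition. Under that condition we also find the exact limit of the maximin power as the classes approach each other. Weibull-type, log-Weibull-type and regularly varying tails are distinguishable if and only if $k$ grows at least like a power of $n$. If two sample quartiles may also be used, a strongly consistent procedure exists for every separating distribution.

## 1 Introduction

Extrapolation beyond the range of a sample depends heavily on the tail model adopted. The choice of model should preferably rest on the largest observations, and it should not depend on the origin or the unit of measurement. This article shows how far these two requirements are compatible.

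All cdfs below are continuous and have an infinite right endpoint. Let $X_1,\dots,X_n$ be i.i.d. with cdf $F$, and write $Y_j=X_{(n-j)}$, so that $Y_0$ is the maximum. The sequence $k=k(n)$ is always *intermediate*: $k\to\infty$ and $k/n\to0$. A *tail procedure* for choosing between classes $A_0$ and $A_1$ is a measurable function $\psi(Y_0,\dots,Y_k)\in[0,1]$, the probability of selecting $A_1$. It is *scale-free* if it is invariant under $x\mapsto\sigma x$, $\sigma>0$. It is *location- and scale-free* if it is invariant under all increasing affine maps.

Rodionov [1] considers classes separated by a cdf $F_0$ satisfying the von Mises condition. His main result [1, Theorems 5 and 6, Corollary 7] asserts that a certain location- and scale-free tail procedure keeps its asymptotic level and is consistent for every intermediate $k$. We show that the consistency assertion is false, and that no other tail statistic can restore the result (Example 2 and Proposition 3).

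Let $u_0$ be the tail quantile function of $F_0$, and put
$$\Lambda_n=\frac{u_0(n)}{u_0(n/k)}.$$
We prove the following.

- Once the lighter class is also bounded from below, consistent selection is possible when $\Lambda_n$ stays above an explicit constant and impossible when it falls below it. Only regular variation of $u_0$ is needed (Theorem 4).
- For a vanishing gap between the classes, we obtain the optimal separation rate and the exact limiting maximin power, both without and with location invariance (Theorems 2 and 5).
- If the quartiles are admitted, the conclusion claimed in [1] can be obtained with no assumption on $F_0$, and with almost surely finitely many wrong decisions (Theorem 6).
- We give necessary and sufficient conditions on $k$ for consistent selection (Corollary 7 and Theorem 8).

Section 2 recalls the tail models and earlier work. The results are stated in Section 3 and proved in Section 4.

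## 2 Tail models and earlier work

Let $u_F(t)=\inf\{x:F(x)\ge1-1/t\}$, and set
$$Q_F(s)=u_F(e^s),\qquad V_F(s)=\ln Q_F(s),$$
the latter where $Q_F>0$. These functions are strictly increasing and left-continuous. For $F=F_0$ we write $u_0,Q_0,V_0$.

The three models compared in [1] can be described through these functions, by inversion of regularly varying functions [2, Section 1.5].

- The Weibull-type class $\mathcal W$: $Q_F$ is regularly varying with a positive index.
- The log-Weibull-type class $\mathcal{LW}$: $V_F$ is regularly varying with an index $\vartheta\in(0,1)$.
- The class $\mathcal{RV}$: $u_F$ is regularly varying with an index $\gamma>0$. Then $V_F(s)\sim\gamma s$.

Selection by means of a separating cdf was introduced in [4], and invariant versions were proposed in [5, 1]. Scale-free goodness-of-fit tests for $\mathcal W$ are given in [6].

Several of our tools come from tail index estimation. Fraga Alves [7] made the Hill estimator location-free by subtracting an intermediate order statistic. The rate $k^{-\gamma/(1+2\gamma)}$, which we meet for Pareto tails, already results from her balance of bias and variance. Subtracting a central quantile is the idea of [8], ratios of spacings go back to [9], and the weights $1-t^\gamma$ are those of the optimal kernel estimators of [10]. Comparing star-ordered samples through a common exponential sample is classical [11] and is also used in [1].

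Our power bounds use Le Cam's method, which was applied to extremes in [12, 13]. Optimality among scale-invariant functions of the top order statistics has recently been studied for large deviations in [14]. We know of no earlier sharp threshold or maximin result for the location- and scale-free selection problem.

## 3 Asymptotic results

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal cdf and $z=\Phi^{-1}(1-\alpha)$.

### 3.1 Separation conditions. Examples

**Definition 1** ([1]). For $\delta\ge0$, the condition $C_\delta(G,H)$ holds if, for all large $s$ and all $x>0$,
$$V_G(s+(1+\delta)x)-V_G(s)\le V_H(s+x)-V_H(s).\tag{1}$$
Classes $A_0,A_1$ are *$C(F_0)$-separable from the right* if each $G\in A_0$ satisfies $C_0(G,F_0)$ and each $H\in A_1$ satisfies $C_\delta(F_0,H)$ for some $\delta>0$. For separability *from the left*, the conditions are $C_0(F_0,G)$ and $C_\delta(H,F_0)$.

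We work with a weaker separation condition. Fix $s_0$ with $Q_0(s_0)>0$.

**Definition 2.** Let $a\in[0,1]$ and $\delta>0$. Among cdfs with $Q_F(s_0)>0$, define two classes.

- $F\in A_0(a)$ if, on $[s_0,\infty)$, $V_F-V_0$ is nonincreasing and $V_F-aV_0$ is nondecreasing.
- $F\in A_1(\delta)$ if $V_F-(1+\delta)V_0$ is nondecreasing on $[s_0,\infty)$.

Thus $C_0(G,F_0)$ means that $G\in A_0(0)$ for some $s_0$. Taking $a>0$ excludes tails that are arbitrarily light compared with $F_0$. Every result on location- and scale-free procedures extends automatically to affine images of these classes.

**Proposition 1.** *If $C_\delta(G,H)$ holds, then $V_H-(1+\delta)V_G$ is eventually nondecreasing. The converse is true if $V_G$ is eventually concave.*

**Example 1.** The function $V_0$ is eventually concave for the Pareto, Weibull and log-Weibull laws, where it equals $\gamma s$, $\theta\ln s$ and $s^\vartheta$ with $\vartheta<1$. The same holds for the separating cdf of [1, Example 1], where it is a multiple of $(\ln s)^2$. For these $F_0$, the class $A_1(\delta)$ is exactly the $C_\delta$-class, up to the choice of $s_0$.

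We use two regularity conditions.

**Condition 1.** The function $u_0$ is regularly varying with index $\gamma\ge0$.

**Condition 2** (von Mises). Eventually $F_0'>0$ and $F_0''$ exists, and $(1-F_0)F_0''/(F_0')^2\to-\gamma-1$.

Condition 1 holds for every $F_0$ in a maximum domain of attraction [3, Section 1.2]. Condition 2, assumed in [1], says that $Q_0''/Q_0'\to\gamma$. Put $g=V_0'$. By l'Hôpital's rule, Condition 2 gives
$$g\to\gamma,\qquad(\ln g)'=Q_0''/Q_0'-g\to0,\tag{2}$$
so it implies Condition 1. Whenever Condition 2 is assumed, we take $s_0$ so large that $|(\ln g)'|\le1/12$ on $[s_0,\infty)$.

### 3.2 Scale-free model selection

Call $w:(0,1]\to[0,\infty)$ a *weight* if $w\not\equiv0$, $w(1)=0$, and the function $J(t)=tw(t)$, extended by zero to $[0,\infty)$, is Lipschitz. For $r\le k$ and $\mu<Y_r$, set
$$S_r(w,\mu)=\sum_{j=1}^rJ(j/r)\ln\frac{Y_{j-1}-\mu}{Y_j-\mu}.$$
Let $S_r^0(w)$ denote $S_r(w,0)$ computed from an $F_0$-sample in which values below $Q_0(s_0)$ are replaced by $Q_0(s_0)$. Let $c_r(w)$ be its $(1-\alpha)$-quantile. Consider the procedure
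$$\text{select }A_1\text{ if and only if }Y_k>0\text{ and }S_k(w,0)>c_k(w).\tag{3}$$

The *maximin power* of scale-free tail procedures is
$$\widetilde\Pi_n(\delta)=\sup\Big\{\inf_{H\in A_1(\delta)}\mathbb E_H\psi:\ \sup_{G\in A_0(a)}\mathbb E_G\psi\le\alpha\Big\},\tag{4}$$
where $\psi$ runs over all such procedures.

**Theorem 2.** *Assume Condition 2, and let $a\in[0,1]$. If $\sqrt k\,\delta_n\to h\in(0,\infty)$, then $\widetilde\Pi_n(\delta_n)\to\Phi(h-z)$. Procedure (3) with $w(t)=1-t^\lambda$ approaches this limit as $\lambda\to\infty$.*

In [1, Theorem 3] the gap $\delta$ is fixed. Theorem 2 allows any gap of larger order than $k^{-1/2}$, and this order is optimal.

### 3.3 Location- and scale-free model selection

Theorem 6 of [1] concerns a statistic $\widehat R_{k,n}$. It states that Condition 2 and $C_\delta(F_0,F)$ with $\delta>0$ imply $\sqrt k(\widehat R_{k,n}-1)\to+\infty$ in probability, for every intermediate $k$.

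**Example 2.** Take $Q_0(s)=s$ and $Q_F(s)=s^2$, that is, the standard exponential law and the Weibull law with shape $1/2$. Then $C_1(F_0,F)$ holds, and the statistic of [1] is
$$\widehat R_{k,n}=\frac{\ln2}{k}\sum_{j=0}^{k-1}\frac{Y_j-Y_k}{Y_k-Y_{2k}}.$$
Let $\xi_0>\xi_1>\cdots$ be an ordered standard exponential sample of size $n$. For $Y_j=\xi_j$, Rényi's representation gives $\widehat R_{k,n}=1+O_P(k^{-1/2})$. Passing to $Y_j=\xi_j^2$ multiplies the $j$th summand by
$$\frac{\xi_j+\xi_k}{\xi_k+\xi_{2k}}\in[1,\xi_0/\xi_{2k}].$$
For $k=\lfloor\ln n\rfloor$ we have $\xi_0/\xi_{2k}=1+O_P(\ln k/\ln n)=1+o_P(k^{-1/2})$. Hence $\sqrt k(\widehat R_{k,n}-1)$ is bounded in probability under $F$ as well.

The error in [1] is the first inequality of the last display in the proof of its Theorem 6, whose direction should be reversed. The difficulty is not specific to that statistic. Call $G$ and $H$ *indistinguishable* if
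$$\liminf_{n\to\infty}\ \sup_\psi|\mathbb E_G\psi-\mathbb E_H\psi|=0,$$
where $\psi$ runs over all location- and scale-free tail procedures.

**Proposition 3.** *Assume Condition 2. For every intermediate $k$ and every $\delta>0$, there are indistinguishable $G$ and $H$ satisfying $C_0(G,F_0)$ and $C_\delta(F_0,H)$.*

Some restriction of the classes is therefore unavoidable, and we now fix $a\in(0,1]$. Put
$$\kappa_\delta=\sup_{v>1}\frac{v^a-1}{v^{1+\delta}},\qquad v_*=\Big(\frac{1+\delta}{1+\delta-a}\Big)^{1/a},\qquad\Lambda_*=(\delta\kappa_\delta)^{-1/(1+\delta)}.$$
For $\delta>0$ the supremum is attained at $v_*$. Since $\kappa_\delta v_*^{1+\delta}=a/(1+\delta-a)\le1/\delta$, we have $v_*\le\Lambda_*$. As $\delta\downarrow0$, $\kappa_\delta$ increases to $\kappa_0=a(1-a)^{1/a-1}$, read as $1$ for $a=1$.

Our procedures start from a lower confidence bound for the unknown origin. For $1<v<\liminf\Lambda_n$ and $0<b<v^a-1$, define
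$$j(v)=\max\{1\le j\le k:u_0(n/j)\ge v\,u_0(n/k)\},\qquad\hat\mu=Y_k-\frac{Y_{j(v)}-Y_k}{b}.\tag{5}$$
The statistic $\hat\mu$ is equivariant under increasing affine maps.

Suppose that $\Lambda_*<v_1<v_2<\liminf\Lambda_n$, and take $v=v_*$. Then
$$\frac{(v_*/v_1)^{1+\delta}}{v_*^a-1}=\delta(\Lambda_*/v_1)^{1+\delta}<\delta.$$
We can thus choose $b$ so that $\beta:=b^{-1}(v_*/v_1)^{1+\delta}<\delta$. Fix $p$ with $1<p<(1+\delta)/(1+\beta)$, and
$$\text{select }A_1\text{ if and only if }\ \frac{Y_{j(v_2)}-\hat\mu}{Y_{j(v_1)}-\hat\mu}>\Big(\frac{v_2}{v_1}\Big)^p.\tag{6}$$

**Theorem 4.** *Assume Condition 1, and let $a\in(0,1]$ and $\delta>0$.*

*(i) If $\liminf\Lambda_n>\Lambda_*$, then both error probabilities of the location- and scale-free procedure (6) tend to zero, uniformly over $A_0(a)$ and $A_1(\delta)$.*

*(ii) If $\liminf\Lambda_n<\Lambda_*$, then there are indistinguishable $G\in A_0(a)$ and $H\in A_1(\delta)$.*

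The distributions in (ii) depend neither on $n$ nor on the procedure.

Next we let the gap shrink. Assume Condition 2 and $\Lambda_n\to\infty$. For large $n$, define $R_n\in[1,k]$ and $\rho_n$ by
$$\rho_n=R_n^{-1/2}=\frac{u_0(n/k)}{u_0(n/R_n)}.\tag{7}$$
The solution exists and is unique by continuity and monotonicity. Let $\widehat\Pi_n(\delta)$ be the maximin power (4) over location- and scale-free tail procedures. For a constant $\nu>0$, consider the procedure
$$\text{select }A_1\text{ if and only if }S_r(w,\hat\mu)>c_r(w),\qquad r=\lceil\nu R_n\rceil.\tag{8}$$

**Theorem 5.** *Assume Condition 2, $a\in(0,1]$ and $\Lambda_n\to\infty$. Then $\rho_n\to0$. Let $\delta_n/\rho_n\to h\in(0,\infty)$.*

*(i) If $\gamma>0$, then*
$$\widehat\Pi_n(\delta_n)\to\Phi(d-z),\qquad d=\frac{\sqrt2\,\gamma\,h\,(\kappa_0h)^{1/(2\gamma)}}{\sqrt{(1+\gamma)(1+2\gamma)}}.$$

*(ii) If $\gamma=0$, then $\widehat\Pi_n(\delta_n)\to\alpha$ when $\kappa_0h<1$, and $\widehat\Pi_n(\delta_n)\to1$ when $\kappa_0h>1$.*

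*In (i), and in (ii) with $\kappa_0h>1$, procedures of the form (8) come arbitrarily close to the limit.*

For a Pareto $F_0$ we get $\rho_n=k^{-\gamma/(1+2\gamma)}$. Comparison with Theorem 2 shows that location invariance costs a power of $k$ even for heavy tails. This does not conflict with the $\sqrt k$-consistency of location-invariant estimators under second-order conditions, because $A_1(\delta_n)$ imposes no such condition.

The boundary cases $\liminf\Lambda_n=\Lambda_*$ in Theorem 4 and $\kappa_0h=1$ in Theorem 5(ii) are not decided here.

The obstruction in Proposition 3 disappears if two central order statistics are admitted. Put $N=\ln n$ and
$$M_n=\ln\frac{X_{(n)}-X_{(\lceil n/4\rceil)}}{X_{(\lceil3n/4\rceil)}-X_{(\lceil n/4\rceil)}}.$$

**Theorem 6.** *Let $F_0$ be arbitrary. For classes $C(F_0)$-separable from the right, select $A_1$ if and only if*
$$M_n>V_0(N+\sqrt N)+\sqrt{V_0(N/2)}.$$
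*For classes separable from the left, select $A_1$ if and only if*
$$M_n<V_0(N-\sqrt N)-\sqrt{V_0(N/2)}.$$
*These rules are location- and scale-free. For every $F\in A_0\cup A_1$, almost surely the correct class is selected for all large $n$.*

Unlike Theorem 4(i), this statement is pointwise in $F$, since $M_n$ depends on the body of the distribution.

### 3.4 The choice of $k$

Let $A_0^*$ be the union of the classes $A_0(a)$ over all $a>0$ and all $s_0$. Let $A_1^*$ be the union of the classes $A_1(\delta)$ over all $\delta>0$ and all $s_0$.

**Corollary 7.** *Assume Condition 1. There are location- and scale-free tail procedures whose error probability tends to zero at every $F\in A_0^*\cup A_1^*$ if and only if $\Lambda_n\to\infty$. This condition remains necessary when $A_0^*$ is replaced by $\{F_0\}$.*

**Example 3.** The condition $\Lambda_n\to\infty$ takes the following forms.

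| $u_0(t)$ | Condition on the intermediate sequence $k$ |
|---|---|
| regularly varying, $\gamma>0$ | none |
| $\exp((\ln t)^\vartheta)$, $0<\vartheta<1$ | $\ln k/(\ln n)^{1-\vartheta}\to\infty$ |
| $(\ln t)^\theta$, $\theta>0$ | $\ln k/\ln n\to1$ |

For a fixed gap and $a=1$, we have $\Lambda_*=1+1/\delta$. If $F_0$ is exponential and $k=\lfloor n^\lambda\rfloor$, the transition in Theorem 4 therefore occurs at $\lambda=1/(1+\delta)$.

For the three models of Section 2, neither a separating cdf nor any smoothness is needed. Put
$$P_n=\ln\frac{Y_0-Y_k}{Y_{\lfloor\sqrt k\rfloor}-Y_k}.$$

**Theorem 8.** *Select $\mathcal W$ if $P_n\le\ln N$, select $\mathcal{RV}$ if $P_n>N/\ln N$, and select $\mathcal{LW}$ otherwise.*

*(i) If $\liminf\ln k/\ln n>0$, this rule is correct with probability tending to one for every $F\in\mathcal W\cup\mathcal{LW}\cup\mathcal{RV}$.*

*(ii) If $\liminf\ln k/\ln n=0$, then for any two of these classes there is an indistinguishable pair with one member in each.*

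## 4 Proofs

We realize all samples as $X_i=Q_F(E_i)$ with the same i.i.d. standard exponential variables $E_i$. Then $Y_j=Q_F(\xi_j)$, where $\xi_j=E_{(n-j)}$. Rényi's representation gives
$$\xi_0=\ln n+O_P(1),\qquad\xi_j=\ln(n/j)+O_P(j^{-1/2})\quad\text{for intermediate }j.\tag{9}$$
Under Condition 1, the uniform convergence theorem for regularly varying functions then yields
$$Q_0(\xi_j)/u_0(n/j)\xrightarrow{P}1\quad\text{for intermediate }j.\tag{10}$$

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. For bounded $w$, put $W(u)=\int_u^1w(t)\,dt/t$ and $\mathcal Kw=W-w$. Integration by parts gives $\int_0^1W^2=2\int_0^1Ww$, so
$$\|\mathcal Kw\|=\|w\|.\tag{11}$$

### 4.1 Proof of Proposition 1

Integrate (1) over $s\in[s_1,s_2]$, divide by $x$, and let $x\downarrow0$. This gives
$$(1+\delta)\big(V_G(s_2+)-V_G(s_1+)\big)\le V_H(s_2+)-V_H(s_1+).$$
Approaching $s_1$ and $s_2$ from the left removes the right limits, by left-continuity. For the converse, concavity bounds the left side of (1) by $(1+\delta)(V_G(s+x)-V_G(s))$. ∎

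### 4.2 Proof of Theorem 2

We first prove two lemmas, both of which are used again for Theorem 5.

**Lemma 9.** *Assume Condition 2. Let $r$ be intermediate, $\ell=\ln(n/r)$, and $w$ a weight. There are constants $\bar w_n\to\int_0^1w$ such that*
$$\sqrt r\,\big(S_r^0(w)/g(\ell)-\bar w_n\big)\xrightarrow{d}\mathcal N(0,\|w\|^2).$$
*In particular, $c_r(w)/g(\ell)=\bar w_n+(z\|w\|+o(1))/\sqrt r$.*

*Proof.* The variables $U_i=e^{\ell-E_i}$ are uniform on $(0,n/r)$. Put
$$Z(t)=\frac{\#\{i:U_i<t\}}r,\qquad g_n(t)=\frac{g(\ell-\ln t)}{g(\ell)}\mathbf 1\{\ell-\ln t\ge s_0\}.$$
Exactly $j$ of the $E_i$ exceed $s$ when $s\in[\xi_j,\xi_{j-1})$. The substitution $s=\ell-\ln t$ therefore gives
$$\frac{S_r^0(w)}{g(\ell)}=\int_0^\infty J(Z(t))\,g_n(t)\frac{dt}t.$$
By (2), $g_n\to1$ pointwise and $g_n(t)\le\max(t,1/t)^{1/12}$. Hence $\bar w_n:=\int_0^1wg_n\to\int_0^1w$.

Where $g_n(t)>0$, the variable $Z(t)$ has mean $t$ and variance at most $t/r$. Consider
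$$D_n(t)=\sqrt r\,\mathbb E\big|J(Z(t))-J(t)-J'(t)(Z(t)-t)\big|.$$
At each point of differentiability of $J$ we have $D_n(t)\to0$, because $J$ is Lipschitz and $\sqrt r(Z(t)-t)$ is bounded in $L^2$. Also $D_n(t)\le C\sqrt t$. For $t\ge2$, Chebyshev's inequality gives $D_n(t)\le C\sqrt r\,P(Z(t)<1)\le4C/t$. Dominated convergence now shows that $\int D_ng_n\,dt/t\to0$.

Up to $o_P(1)$, the variable in the lemma thus equals
$$r^{-1/2}\sum_{i=1}^n\big(K_n(U_i)-\mathbb EK_n(U_i)\big),\qquad K_n(u)=\mathbf 1\{u<1\}\int_u^1J'(t)g_n(t)\frac{dt}t.$$
On $(0,1)$ we have $|K_n(u)|\le Cu^{-1/12}$ and $K_n(u)\to\int_u^1J'(t)\,dt/t=\mathcal Kw(u)$. The variance is $\int K_n^2-(r/n)(\int K_n)^2$, which tends to $\|w\|^2$ by (11). The sum of the third absolute moments is $O(r^{-1/2})$, so Lyapunov's theorem applies. ∎

**Lemma 10.** *Assume Condition 2. Let $\delta=\delta_n\to0$ and $s^*=s_n^*\to\infty$, with $ne^{-s^*}\delta^2\to c\in[0,\infty)$. Let $\chi_n\in C^1[0,\infty)$ satisfy*
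$$\chi_n(0)=0,\qquad1\le\chi_n'\le1+\delta,\qquad(\chi_n'-1)/\delta\to\omega\ \text{ locally uniformly}.$$
*Put $\tau(s)=V_0(s)-V_0(s^*)$. Define $T(s)=s$ for $s\le s^*$, and $\tau(T(s))=\chi_n(\tau(s))$ for $s>s^*$. Suppose that $Q_{H_n}=Q_{G_n}\circ T$. Then any tests with $\limsup\mathbb E_{G_n}\psi_n\le\alpha$ satisfy*
$$\limsup\mathbb E_{H_n}\psi_n\le\Phi(d-z),\qquad d=\sqrt c\,\|w\|,\quad w(u)=\omega(-\gamma\ln u).$$

*Proof.* Apply the inverse of $Q_{H_n}$ to the data. An observation becomes $E_i$ under $H_n$ and $T^{-1}(E_i)$ under $G_n$. The density of the second law with respect to the first is $q(s)=T'(s)e^{s-T(s)}$, which equals $1$ for $s<s^*$.

Let $s=s^*+x$ with $0<x\le\bar x:=3\ln(1/\delta)$. We have $T(s)\ge s$ and
$$e^{-1/12}g(s)\min(T(s)-s,1)\le\int_s^{T(s)}g\le\delta\tau(s)\le\delta xe^{x/12}g(s).$$
Since $\delta\bar xe^{\bar x/12}\to0$, it follows that $T(s)-s\le2\delta xe^{x/12}$ for large $n$. Moreover,
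$$T'(s)=\chi_n'(\tau(s))\,g(s)/g(T(s)).$$
Consequently
$$|\ln q(s)|\le3\delta(1+x)e^{x/12},\tag{12}$$
and this bound tends to zero uniformly in $x\le\bar x$.

By (2), locally uniformly in $x$, we have $\tau(s)\to\gamma x$ and $g(s)/g(T(s))=1+o(\delta)$. Hence $(T'(s)-1)/\delta\to\omega(\gamma x)$ locally uniformly, and
$$\delta^{-1}\ln q(s^*+x)\to\omega(\gamma x)-\int_0^x\omega(\gamma y)\,dy=-\mathcal Kw(e^{-x}).$$

Put $\zeta_i=\sqrt{q(E_i)}-1$. Since $\zeta_i^2\le1+q(E_i)$ and $T(s)\ge s$,
$$n\,\mathbb E[\zeta_1^2;E_1>s^*+\bar x]\le2ne^{-s^*}\delta^3\to0.$$
Together with (11), (12) and dominated convergence, this gives $n\mathbb E\zeta_1^2\to d^2/4$ and the Lindeberg condition. Also $\mathbb E\zeta_1=-\mathbb E\zeta_1^2/2$, because $\mathbb Eq(E_1)=1$. Therefore
$$\sum\ln q(E_i)=2\sum\zeta_i-(1+o_P(1))\sum\zeta_i^2\xrightarrow{d}\mathcal N(-d^2/2,d^2).$$
With $\lambda=e^{dz-d^2/2}$, we conclude that
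$$\mathbb E_{H_n}\psi_n-\lambda\mathbb E_{G_n}\psi_n\le\mathbb E\Big(1-\lambda\prod q(E_i)\Big)_+\to\Phi(d-z)-\lambda\alpha.\qquad∎$$

**Attainment of the limit.** On the event $\{\xi_k\ge s_0\}$, whose probability tends to one, $S_k(w,0)\le S_k^0(w)$ for all $F\in A_0(a)$. On the same event, $S_k(w,0)\ge(1+\delta_n)S_k^0(w)$ for all $F\in A_1(\delta_n)$. So (3) has size at most $\alpha+o(1)$, and by Lemma 9 its power is uniformly at least
$$\Phi\Big(h\|w\|^{-1}\int_0^1w-z\Big)-o(1).$$
For $w=1-t^\lambda$, the ratio $\|w\|^{-1}\int_0^1w$ tends to $1$ as $\lambda\to\infty$. To meet the exact constraint in (4), use a nominal level $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$.

**Optimality.** Take $G_n=F_0$, $s^*=\ln(n/k)-k^{-1/4}$ and $\chi_n(\tau)=(1+\delta_n)\tau$ in Lemma 10. Then $c=h^2$ and $w\equiv1$, so $d=h$. Above $s^*$, the function $Q_{H_n}$ is a constant multiple of $Q_0^{1+\delta_n}$. It thus agrees there with the quantile function of a member of $A_1(\delta_n)$. Since $P(\xi_k<s^*)\to0$ by (9), the bound of Lemma 10 applies to that member too. ∎

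### 4.3 Proof of Proposition 3

The following construction is used in all remaining impossibility proofs. The *elasticity* of a positive function $f$ is $xf'(x)/f(x)$. Put $x_0=Q_0(s_0)$. Let $\eta>0$ be measurable and locally bounded on $[x_0,\infty)$, with $\int^\infty\eta(x)\,dx/x=\infty$. Define
$$f_\eta(x)=x\quad(x\le x_0),\qquad f_\eta(x)=x_0\exp\int_{x_0}^x\eta(y)\frac{dy}y\quad(x>x_0),$$
and let $F[\eta]$ be the cdf with $Q_{F[\eta]}=f_\eta\circ Q_0$. Then $F[\eta]\in A_0(a)$ if $a\le\eta\le1$, and $F[\eta]\in A_1(\delta)$ if $\eta\ge1+\delta$.

Call compact intervals $I_n$, indexed by an infinite set of integers, *windows* if their left ends tend to infinity and
$$P\big(Q_0(\xi_k)\in I_n,\ Q_0(\xi_0)\in I_n\big)\to1.$$
By (9), one choice is
$$I_n=\big[Q_0(\ln(n/k)-1),\ Q_0(N+\sqrt N)\big].\tag{13}$$
Suppose that on each window $f_\eta$ is an increasing affine function of $f_{\tilde\eta}$. Then, along the index set, all location- and scale-free tail procedures agree on the two coupled samples with probability tending to one. So $F[\eta]$ and $F[\tilde\eta]$ are indistinguishable.

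**Lemma 11.** *Let $\eta_1,\eta_2$ be continuous functions as above, and let windows be given. There is $\eta\le\eta_1$, equal to $\eta_1$ outside the windows, such that $F[\eta]$ and $F[\eta_2]$ are indistinguishable.*

*Proof.* Pass to disjoint windows in $[x_0,\infty)$ such that $\int\eta_1\,dx/x\ge1$ over every gap between them. Off these windows put $\eta=\eta_1$. On $I_n$ put
$$\eta=\frac{\eta_2f_{\eta_2}}{f_{\eta_2}+B_n},$$
with $B_n>0$ so large that $\eta\le\eta_1$ there. Then $f_\eta$ is a positive multiple of $f_{\eta_2}+B_n$ on $I_n$. ∎

To prove the proposition, let $M=\sup_{s\ge s_0}g(s)$, which is finite by (2). Take $\eta_1=1$ and $\eta_2(Q_0(s))=(1+\delta)M/g(s)$. Then $H=F[\eta_2]$ has $V_H'=(1+\delta)M$ above $s_0$, so $C_\delta(F_0,H)$ holds. The cdf $G=F[\eta]$ given by Lemma 11 satisfies $C_0(G,F_0)$. ∎

### 4.4 Proof of Theorem 4

**Lemma 12.** *Assume Condition 1. Let $v,b$ be as in (5), and put $m=j(v)$. Then $m\to\infty$ and $Q_0(\xi_m)/u_0(n/k)\to v$ in probability. Moreover, on an event that does not depend on $F$ and has probability tending to one, the following hold for all $0\le i<j\le m$ and all $\delta>0$:*
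$$\ln\frac{Y_i-\hat\mu}{Y_j-\hat\mu}\le V_0(\xi_i)-V_0(\xi_j)\qquad\text{if }F\in A_0(a),\tag{14}$$
$$\ln\frac{Y_i-\hat\mu}{Y_j-\hat\mu}\ge\frac{1+\delta}{1+\beta_j}\big(V_0(\xi_i)-V_0(\xi_j)\big)\qquad\text{if }F\in A_1(\delta),\tag{15}$$
*where $\beta_j=b^{-1}\big(Q_0(\xi_m)/Q_0(\xi_j)\big)^{1+\delta}$.*

*Proof.* For fixed $j$ we have $u_0(n/j)/u_0(n/k)\sim j^{-\gamma}\Lambda_n$, and $\Lambda_n\to\infty$ if $\gamma>0$. So this ratio eventually exceeds $v$, and $m\to\infty$. By definition,
$$u_0(n/(m+1))<v\,u_0(n/k)\le u_0(n/m).$$
The outer terms are asymptotically equivalent, and (10) gives the stated convergence.

Consider the event on which $\xi_k\ge s_0$ and $(Q_0(\xi_m)/Q_0(\xi_k))^a\ge1+b$. Its probability tends to one. Note that $(Y_i-\mu)/(Y_j-\mu)$ increases with $\mu<Y_j$.

If $F\in A_0(a)$, then $Y_m\ge(1+b)Y_k$ on this event, so $\hat\mu\le0$. The left side of (14) is then at most $\ln(Y_i/Y_j)$, and (14) follows.

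If $F\in A_1(\delta)$, then $\hat\mu\ge-B$ with $B=Y_m/b$, and $B/Y_j\le\beta_j$. Therefore
$$\ln\frac{Y_i-\hat\mu}{Y_j-\hat\mu}\ge\int_{Y_j}^{Y_i}\frac{dy}{y+B}\ge\frac1{1+\beta_j}\ln\frac{Y_i}{Y_j},$$
which gives (15). ∎

**Part (i).** Take $i=j(v_2)$ and $j=j(v_1)$. The first assertion of Lemma 12, applied to $v_*$, $v_1$ and $v_2$, shows that $i<j<m$ eventually and that
$$V_0(\xi_i)-V_0(\xi_j)\xrightarrow{P}\ln(v_2/v_1),\qquad\beta_j\xrightarrow{P}\beta.$$
The right sides of (14) and (15) do not depend on $F$. Since $1<p<(1+\delta)/(1+\beta)$, the claim follows.

**Part (ii).** For $v\ge1$, define the continuous increasing functions
$$\varphi_1(v)=\begin{cases}v^a-1,&v\le v_*,\\ \kappa_\delta v^{1+\delta},&v\ge v_*,\end{cases}\qquad
\varphi_0(v)=\begin{cases}1+\varphi_1(v),&v\le\Lambda_*,\\ (1+1/\delta)\,v/\Lambda_*,&v\ge\Lambda_*.\end{cases}\tag{16}$$
Continuity of $\varphi_0$ follows from $\varphi_1(\Lambda_*)=1/\delta$.

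The elasticity of $\varphi_1$ is $av^a/(v^a-1)\ge1+\delta$ on $(1,v_*)$, and $1+\delta$ afterwards. The elasticity of $\varphi_0$ is $a$ below $v_*$ and $1$ above $\Lambda_*$. In between it equals $(1+\delta)\varphi_1/(1+\varphi_1)$, which increases from $a$ to $1$.

By (10), we can choose $\varepsilon_n\downarrow0$ so slowly that
$$x_n=(1-\varepsilon_n)u_0(n/k),\quad y_n=(1-2\varepsilon_n)u_0(n/k),\quad P(Q_0(\xi_k)\ge x_n)\to1.\tag{17}$$
The assumption of (ii) forces $\gamma=0$, so $Q_0(\xi_0)/u_0(n)\to1$ in probability by (9). Along a subsequence on which $\Lambda_n$ converges to a limit below $\Lambda_*$, the intervals $I_n=[x_n,\Lambda_*y_n]$ are therefore windows. Thin them out so that they are disjoint and lie in $[x_0,\infty)$.

For $i=0,1$, let $\eta_i$ be the elasticity of $\varphi_i(x/y_n)$ on $I_n$. Elsewhere put $\eta_0=1$ and $\eta_1=1+\delta$. Both functions are locally bounded, since $x_n>y_n$. Then $F[\eta_0]\in A_0(a)$ and $F[\eta_1]\in A_1(\delta)$.

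On $I_n$, the functions $f_{\eta_0}$ and $f_{\eta_1}$ are positive multiples of $1+\varphi_1(x/y_n)$ and $\varphi_1(x/y_n)$, respectively. Hence the two cdfs are indistinguishable. ∎

### 4.5 Proof of Theorem 5

If $R_n\le R$ along a subsequence, then $R^{-1/2}\le u_0(n/k)/u_0(n/R)\to0$ along it, which is impossible. Thus $R_n\to\infty$ and $\rho_n\to0$. By (7) and regular variation, $R_n/k\to0$. Write $\delta=\delta_n$.

**Attainment of the limit.** Fix $v,b$ as in (5). The number $\kappa=b/v$ can be made arbitrarily close to $\kappa_0$. Since $u_0(n/r)/u_0(n/k)\to\infty$, eventually $r\le m=j(v)$. By (14), procedure (8) has size at most $\alpha+o(1)$.

For $j\le r$, Lemma 12 and (7) give
$$\beta_j\le\frac{Q_0(\xi_m)}{b\,Q_0(\xi_j)}=(1+o_P(1))\,\frac{\rho_n}\kappa\,\frac{u_0(n/R_n)}{Q_0(\xi_j)}.$$
The last ratio increases with $j$. At $j=\lceil tr\rceil$, with $t\in(0,1]$ fixed, it tends in probability to $(\nu t)^\gamma$, by (10). Using finite grids of values of $t$, we obtain
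$$\beta_j\le\rho_n\big(\kappa^{-1}(\nu j/r)^\gamma+o_P(1)\big)$$
uniformly in $j\le r$.

Insert this into (15) and use $1/(1+\beta_j)\ge1-\beta_j$. On the event of Lemma 12, for all $F\in A_1(\delta)$,
$$S_r(w,\hat\mu)\ge S_r^0(w)+\rho_n\Big[(h+o_P(1))S_r^0(w)-\kappa^{-1}\nu^\gamma S_r^0(t^\gamma w)\Big].$$
The right side does not depend on $F$, and $t^\gamma w(t)$ is again a weight. Since $\sqrt r\rho_n\to\sqrt\nu$, Lemma 9 shows that the power is uniformly at least
$$\Phi\Big(\frac{\sqrt\nu}{\|w\|}\int_0^1w(t)\big(h-\kappa^{-1}(\nu t)^\gamma\big)\,dt-z\Big)-o(1).\tag{18}$$

If $\gamma>0$, take $w=1-t^\gamma$ and $\nu=(\kappa h)^{1/\gamma}$. The argument of $\Phi$ becomes $h\sqrt\nu\,\|w\|-z$, where
$$\|1-t^\gamma\|^2=\frac{2\gamma^2}{(1+\gamma)(1+2\gamma)}.$$
It tends to $d-z$ as $\kappa\uparrow\kappa_0$.

If $\gamma=0$ and $\kappa_0h>1$, choose $\kappa>1/h$ and $w=1-t$, and let $\nu\to\infty$ in (18). In both cases the exact level constraint is met as in Section 4.2. In the remaining case, the constant procedure $\psi\equiv\alpha$ attains $\alpha$.

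**Optimality.** Use (16) with $\delta=\delta_n$, and take $x_n,y_n$ from (17). For $x\ge x_n$, let $\eta_i$ be the elasticity of $\varphi_i(x/y_n)$. Below $x_n$, put $\eta_0=1$ and $\eta_1=1+\delta$. Then $F[\eta_0]\in A_0(a)$ and $F[\eta_1]\in A_1(\delta)$.

Extend both $\varphi_1$ and $\varphi_0-1$ by $v-1$ for $v<1$, and define $G_n,H_n$ by
$$Q_{G_n}=\varphi_0(Q_0/y_n)-1,\qquad Q_{H_n}=\varphi_1(Q_0/y_n).$$
By (17) and invariance, replacing $F[\eta_0]$ by $G_n$, or $F[\eta_1]$ by $H_n$, changes the expectation of any location- and scale-free tail procedure by $o(1)$.

Define $s^*$ by $Q_0(s^*)=\Lambda_*y_n$. The two quantile functions coincide up to $s^*$. Beyond $s^*$, in the notation of Lemma 10,
$$\delta Q_{G_n}=(1+\delta)e^\tau-\delta,\qquad\delta Q_{H_n}=e^{(1+\delta)\tau}.$$
Thus $Q_{H_n}=Q_{G_n}\circ T$, with
$$\chi_n(\tau)=\ln\frac{e^{(1+\delta)\tau}+\delta}{1+\delta},\qquad\chi_n'(\tau)=\frac{1+\delta}{1+\delta e^{-(1+\delta)\tau}}.$$
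These functions satisfy the assumptions of Lemma 10 with $\omega(\tau)=1-e^{-\tau}$, that is, with $w(u)=1-u^\gamma$.

It remains to find $c$. Put $r^*=ne^{-s^*}$. Since $\Lambda_*\sim1/(\kappa_0\delta)$ and $y_n\sim\rho_nu_0(n/R_n)$,
$$\frac{u_0(n/r^*)}{u_0(n/R_n)}\to\frac1{\kappa_0h}.$$
If $\gamma>0$, regular variation gives $r^*/R_n\to(\kappa_0h)^{1/\gamma}$, so $c=\lim r^*\delta^2=h^2(\kappa_0h)^{1/\gamma}$. If $\gamma=0$ and $\kappa_0h<1$, slow variation and monotonicity give $r^*/R_n\to0$, so $c=0$. In each case Lemma 10 yields the required bound. ∎

### 4.6 Proof of Theorem 6

The probabilities $P(E_n>N+\sqrt N)=e^{-\sqrt N}/n$ and $P(\xi_0<N-\sqrt N)\le\exp(-e^{\sqrt N})$ are summable in $n$. Hence, almost surely, $|\xi_0-N|\le\sqrt N$ for all large $n$. The quartiles of the exponential sample converge almost surely to distinct positive limits, and $Q_F$ is strictly increasing. Therefore $M_n=V_F(\xi_0)+O(1)$ almost surely.

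Consider separability from the right. If $C_0(F,F_0)$ holds, then $V_F\le V_0+O(1)$ at infinity, so $M_n\le V_0(N+\sqrt N)+O(1)$.

If $C_\delta(F_0,F)$ holds, apply (1) with $s=N/2$ and $x=\xi_0-N/2$, and then Proposition 1. For large $n$,
$$V_F(\xi_0)\ge V_0(N+\sqrt N)+V_F(N/2)-V_0(N/2)\ge V_0(N+\sqrt N)+\delta V_0(N/2)-O(1).$$
Since $V_0(N/2)\to\infty$, the decision is eventually correct in both cases.

For separability from the left, $C_0(F_0,F)$ gives $M_n\ge V_0(N-\sqrt N)-O(1)$. Under $C_\delta(F,F_0)$, apply (1) with $s=N/2$ and $x=(\xi_0-N/2)/(1+\delta)$, and then Proposition 1. This gives
$$V_F(\xi_0)\le V_0(N-\sqrt N)-\frac\delta{1+\delta}V_0(N/2)+O(1),$$
and the conclusion follows in the same way. ∎

### 4.7 Proof of Corollary 7

Let $\Lambda_n\to\infty$. For each large integer $i$, apply Theorem 4(i) with $a=\delta=1/i$ and $s_0=i$. We obtain a procedure whose maximal error over the corresponding classes is at most $1/i$ for all $n\ge n_i$. Take $n_i$ strictly increasing, and use the $i$th procedure for $n_i\le n<n_{i+1}$. Each $F\in A_0^*\cup A_1^*$ belongs to the $i$th pair of classes for all large $i$, so its error probability tends to zero.

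If $\liminf\Lambda_n<\infty$, take $a=1$ and $\delta$ so small that $\Lambda_*=1+1/\delta>\liminf\Lambda_n$. Theorem 4(ii) applies. In its proof $\eta_0\equiv1$, so the null member of the pair is $F_0$. ∎

### 4.8 Proof of Theorem 8

**Part (i).** It suffices to consider subsequences along which $\ln k/N\to\lambda\in(0,1]$. Put $j=\lfloor\sqrt k\rfloor$. By (9), the ratios $\xi_0/N$, $\xi_j/N$ and $\xi_k/N$ tend in probability to $1$, $1-\lambda/2$ and $1-\lambda$. Also $\xi_k\to\infty$ in probability.

If $Q_F$ is regularly varying with index $\theta>0$, then
$$P_n\xrightarrow{P}\ln\frac{1-(1-\lambda)^\theta}{(1-\lambda/2)^\theta-(1-\lambda)^\theta}<\infty.$$
If $V_F$ is regularly varying with index $\vartheta\in(0,1]$, then $Y_k/Y_j\to0$ in probability, and
$$P_n=V_F(N)\big(1-(1-\lambda/2)^\vartheta+o_P(1)\big).$$
For $F\in\mathcal{LW}$ we have $V_F(N)=N^{\vartheta+o(1)}$ with $0<\vartheta<1$. For $F\in\mathcal{RV}$ we have $V_F(N)\sim\gamma N$. In all three cases the rule is correct with probability tending to one.

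**Part (ii).** Use the construction of Section 4.3 with $Q_0(s)=s$ and $s_0=1$. Then
$$F[1]\in\mathcal W,\qquad F[\sqrt x\,]\in\mathcal{LW},\qquad F[x]\in\mathcal{RV}.$$
Along a subsequence with $\ln k/N\to0$, the ratio of the endpoints of the windows (13) tends to $1$. Pass to a further subsequence so that the union $U$ of the windows satisfies $\int_Udx/x<\infty$.

Given two of the classes, apply Lemma 11 with $\eta_1$ the function above for the lighter class and $\eta_2$ that for the heavier one. We must check that $F[\eta]$ stays in the lighter class. The difference $D(s)=V_{F[\eta_1]}(s)-V_{F[\eta]}(s)$ is nondecreasing, and
$$0\le D(s)\le\int_{U\cap[1,s]}\eta_1(x)\frac{dx}x.$$
If $\eta_1=1$, then $D$ has a finite limit, so $Q_{F[\eta]}(s)\sim Cs$ with $C>0$, and $F[\eta]\in\mathcal W$. If $\eta_1=\sqrt x$, dominated convergence gives $D(s)=o(\sqrt s)$, so $V_{F[\eta]}(s)\sim2\sqrt s$ and $F[\eta]\in\mathcal{LW}$. ∎
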